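\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dr}{\mathrm{dr}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\fat}{\text{-dim}}
\newcommand{\Ndim}{\text{-N-dim}}
\newcommand{\Gdim}{\text{-G-dim}}

\title{Optimal Guaranteed Risks for Margin Multi-category Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the best guaranteed risk attainable with margin
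multi-category classifiers depends on the sample size $m$, the number $C$ of
categories and the margin parameter $\gamma$. The tool is a new scale-sensitive
combinatorial dimension $D_\gamma$, in which each example faces one fixed
competing category. For every class of score functions and every training
algorithm, we build a vote whose risk exceeds the empirical margin risk of the
trained classifier by $O\big(\sqrt{(D_\gamma+\ln(e/\delta))/m}\big)$, with
probability $1-\delta$. No logarithm of $m$ or $C$ appears. There are three main
consequences:
\begin{enumerate}
\item if the component classes have fat-shattering dimension $O(\gamma^{-p})$,
the optimal confidence interval is of exact order $\sqrt{C\gamma^{-p}/m}$, a
rate that no uniform convergence bound can reach;
\item if the scores are computed by a network with $W$ weights and $L$ layers,
the sample complexity is $O(WL\ln W)$ at fixed accuracy, however large the set
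of categories;
\item for bounded convex classes, the margin Natarajan dimension controls
learning uniformly in $C$, which is false without convexity.
\end{enumerate}
\end{abstract}

\section{Introduction}

The dependence of a multi-category margin bound on $m$, $C$ and $\gamma$ has
been the subject of a long series of works; \citet{KonWei14} review the earlier
ones. \citet{Gue20} puts its characterization forward as a main open problem,
and argues that the margin Natarajan dimension is the capacity measure best
suited to it. The bounds of that literature rest on uniform convergence. They
all pay for the fact that the true category has to beat $C-1$ others at once.
This cost is logarithmic in $C$. It is therefore linear in the length of the
output when categories are sequences, and it is infinite for infinitely many
categories. We show that the cost belongs to the usual decision rule, and that a
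vote over subsamples removes it for every class of score functions. The
resulting guaranteed risk (Theorem~\ref{thm:risk}) involves only one competing
category per example. It is optimal up to constant factors, in all the
parameters at once, under the standard capacity hypotheses
(Theorem~\ref{thm:minimax}). For convex classes it can be expressed through the
margin Natarajan dimension, still with no dependence on $C$
(Theorem~\ref{thm:convex}).

Section~\ref{sec:framework} sets up the problem, and Section~\ref{sec:sota}
explains why the available bounds cannot settle it. Section~\ref{sec:dimension}
defines the new dimension. Its combinatorial and structural results occupy
Sections~\ref{sec:comb} and~\ref{sec:struct}. Section~\ref{sec:risks} gives the
guaranteed risks and the matching lower bounds, and Section~\ref{sec:concl}
concludes. The proofs are in the appendices.

\section{Margin Multi-category Classifiers}
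\label{sec:framework}

\subsection{Theoretical Framework}

We write $[n]=\{1,\dots,n\}$. The letter $K$ denotes a large absolute constant
whose value may change between occurrences, and $K_p$ a constant depending only
on $p$. Measurability is assumed wherever it is needed.

Let $\X$ be the description space and $\Y=[C]$, with $C\geq2$, the set of
categories. The sample $Z_i=(X_i,Y_i)$, $i\in[m]$, is drawn i.i.d.\ from an
unknown law $P$. The risk of $h:\X\to\Y\cup\{*\}$ is $L(h)=P(h(X)\neq Y)$.

Let $\G$ be any nonempty class of functions $g=(g_k)_{k\in\Y}$ from $\X$ into
$\mathbb{R}^C$, and let $\G_k=\{g_k:g\in\G\}$. We call $\G$ \emph{uncoupled} if
$\G=\prod_k\G_k$, and \emph{$M$-bounded} if all the scores lie in $[-M,M]$. The
margin function of $g$ is
\[
\rho_g(x,k)=\tfrac12\Big(g_k(x)-\max_{l\neq k}g_l(x)\Big).
\]
The usual decision rule $\dr_g$ returns the category of highest score, or $*$ in
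case of a tie. For $\gamma\geq0$, the margin risk is
$L_\gamma(g)=P(\rho_g(X,Y)\leq\gamma)$, and $L_{\gamma,m}(g)$ is its empirical
version. In particular $L_0(g)=L(\dr_g)$. A function $g$
\emph{$\gamma$-separates} a set of examples if $\rho_g>\gamma$ on all of them.
The set is \emph{$\gamma$-separable} if some $g\in\G$ does so.

\subsection{Guaranteed Risks}

A classical guaranteed risk is a \emph{supremum inequality}: with probability
$1-\delta$,
\begin{equation}
\label{eq:sup}
\forall g\in\G,\quad L(\dr_g)\leq L_{\gamma,m}(g)+F(m,C,\gamma,\delta).
\end{equation}
It is applied to the output $\hat g$ of a training algorithm. We keep the
right-hand side and allow a different decision rule. That is, we look for a
classifier $\hat h$, computed from $\G$, $\hat g$ and the sample, such that with
probability $1-\delta$,
\begin{equation}
\label{eq:goal}
L(\hat h)\leq L_{\gamma,m}(\hat g)+F(m,C,\gamma,\delta).
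\end{equation}
Optimality is measured against all learning rules. The \emph{sample complexity}
$m_\gamma(\G,\epsilon,\delta)$ is the least $m$ for which some, possibly
randomized, rule returns $h$ with $L(h)\leq\inf_{g\in\G}L_\gamma(g)+\epsilon$,
with probability at least $1-\delta$, under every $P$.

\subsection{Capacity Measures}

For a real-valued class $\F$ and $\eta>0$, the fat-shattering dimension
$\eta\fat(\F)$ is the supremum of the $n$ for which there are points $t_i$ and
levels $b_i$, $i\in[n]$, with the following property: for each $R\subset[n]$,
some $f\in\F$ satisfies $f(t_i)\geq b_i+\eta$ on $R$ and $f(t_i)\leq b_i-\eta$
off $R$. The uniform entropy $\Ent(\eta,\F)$ is the supremum, over finitely
supported probability measures $\mu$, of the binary logarithm of the
$\eta$-covering number of $\F$ in $L_2(\mu)$. With independent random signs
$\sigma_j$, the worst-case Rademacher complexity of the scores is
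\[
\bar R_m(\G)=\sup_{(x_j,k_j)_{j\in[m]}}\ \frac1m\,
\E\sup_{g\in\G}\sum_{j=1}^m\sigma_j\,g_{k_j}(x_j).
\]

\begin{definition}[Margin Natarajan and Graph dimensions; \citealp{Gue07,Gue20}]
For $\eta>0$, $\eta\Ndim(\rho_\G)$ is the supremum of the $n$ for which there
are examples $(x_i,y_i)$, categories $c_i\neq y_i$ and biases $b_i\geq0$ such
that, for each $R\subset[n]$, some $g\in\G$ satisfies
\[
\rho_g(x_i,y_i)\geq b_i+\eta\ \ (i\in R),\qquad
\rho_g(x_i,c_i)\geq\eta-b_i\ \ (i\notin R).
\]
Replacing $\rho_g(x_i,c_i)$ with $\max_{k\neq y_i}\rho_g(x_i,k)$ defines
$\eta\Gdim(\rho_\G)$.
\end{definition}

For lower bounds we use the bias-free variant $\nu_\gamma(\G)$. It is the
supremum of the $n$ for which there are $n$ points, each with a pair of
categories, such that the $2^n$ corresponding labelings are all
$\gamma$-separable.

\section{Shortcomings of the State-of-the-Art Bounds}
\label{sec:sota}

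\subsection{State-of-the-Art Results}

Suppose that $\eta\fat(\G_k)\leq A\eta^{-p}$ for all $k$ and $\eta$. Decomposing
the $L_\infty$ covering numbers gives \eqref{eq:sup} with $F$ of order
$\sqrt{CA\gamma^{-p}/m}\,\ln(mM/\gamma)$. Using the margin Natarajan dimension
$d_N$ at scale $\gamma/8$ gives the order $\sqrt{d_N/m}\,\ln(Cm)$. Both bounds
are in \citet{Gue20}. The chaining bounds of \citet{MusLauGue19} and the
structural results of \citet{AttKon24} contain powers of $\ln C$. The vector
contraction bounds of \citet{LeiEtAl19} and \citet{FosRak19} contain powers of
$\ln(Cm)$ or $\ln m$. For a single real-valued class, uniform convergence at the
optimal rate and scale is due to \citet{AloEtAl26}.

A second line of work drops uniform convergence. \citet{DanSha14} showed that
optimal multi-category learners may have to be improper. They introduced what is
now called the DS dimension, and obtained bounds free of $C$ for \emph{linear}
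scores. \citet{BruEtAl22} proved that the DS dimension characterizes
learnability, and that it can be arbitrarily large when the Natarajan dimension
is $1$. By \citet{CohEtAl25} and \citet{Pab26}, the agnostic sample complexity
is $d_{DS}/\epsilon+d_N/\epsilon^2$ up to logarithmic factors, where $d_N$ is
now the ordinary Natarajan dimension. To apply this to a class of scores, one
must bound its DS dimension. For nonlinear scores, the standard way is through
the Graph dimension, which brings $\ln C$ back.

\subsection{Discussion}

No refinement of \eqref{eq:sup} can remove this logarithm. This follows from the
lower bound of \citet{EisAng07} on unions of sets.

\begin{proposition}
\label{prop:sup}
For $C\geq2$, $d\geq5$ and $\gamma>0$, there are a law $P$ and an uncoupled
class $\G$, with scores in $[0,6\gamma]$ and $\eta\fat(\G_k)\leq d$ for all $k$
and $\eta$, such that
\[
\E\sup_{g\in\G}\big(L(\dr_g)-L_{\gamma,m}(g)\big)\geq
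\frac1K\min\Big\{1,\sqrt{\frac{Cd\ln C}{m}}\Big\}.
\]
\end{proposition}

In this example, the category responsible for an error at a given point changes
with the sample. Such errors should cancel in a vote over subsamples. The only
errors that survive are those due to a category that beats the true one again
and again. The next definition counts them.

\section{The Challenger Dimension}
\label{sec:dimension}

\begin{definition}[Challenger dimension]
\label{def:D}
Let $\gamma\geq0$. A family of triples $(x_i,y_i,c_i)_{i\in[n]}$ with
$c_i\neq y_i$ is \emph{$\gamma$-challenged} if, for each $R\subset[n]$, there is
a witness $g^R\in\G$ such that
\[
\rho_{g^R}(x_i,y_i)>\gamma\ \ (i\in R),\qquad
g^R_{c_i}(x_i)\geq g^R_{y_i}(x_i)\ \ (i\notin R).
\]
The \emph{challenger dimension} $D_\gamma(\G)$ is the supremum of the sizes of
such families.
\end{definition}

The challenger $c_i$ is fixed in advance, as in the Natarajan dimension.
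However, it only has to match $y_i$ and need not be near the top.

\begin{proposition}
\label{prop:order}
For $\gamma>0$,
$\nu_\gamma(\G)\leq D_\gamma(\G)\leq\frac\gamma2\Gdim(\rho_\G)$.
\end{proposition}

The second gap can be arbitrarily large. To see this, we equip a class of
\citet{DanEtAl15} with suitable scores.

\begin{example}
\label{ex:cantor}
Let $\X=[n]$. The categories are $0$ and the subsets of $[n]$, so $C=2^n+1$. For
$S\subset[n]$, let $g^S_0=\frac12$, let $g^S_S$ be the indicator of $S$, and let
the other components vanish. The class $\G$ of these functions has
$\frac14\Gdim(\rho_\G)\geq n$, while $D_\gamma(\G)\leq1$ for all $\gamma$. The
convex hull of $\G$ has margin Natarajan dimension at most $1/(2\eta^2)$ at
scale $\eta$.
\end{example}

\section{Combinatorial Results}
\label{sec:comb}

\subsection{A One-sided Shattering Lemma}

The two conditions of Definition~\ref{def:D} are not complementary, so we work
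with partial classes $\cH\subset\{+,-,\star\}^n$ \citep{AloEtAl21}. A set
$S\subset[n]$ is \emph{shattered} if every element of $\{+,-\}^S$ is the
restriction of some $h\in\cH$. Let $s(\cH)$ be the number of shattered sets,
which is $0$ if $\cH$ is empty. Let $|h|_-$ be the number of coordinates of $h$
equal to $-$. With $\max\emptyset=0$, set
\[
w_\cH(R)=\max\big\{2^{|h|_-}:\ h\in\cH,\ h=+\text{ on }R\big\}.
\]
The next lemma is in the spirit of the count of shattered sets by
\citet{Paj85}.

\begin{lemma}
\label{lem:pajor}
For every partial class, $2^{-n}\sum_{R\subset[n]}w_\cH(R)\leq s(\cH)$.
\end{lemma}

\begin{corollary}
\label{cor:extract}
Suppose that $\cH$ shatters no set of more than $d$ elements. Let $(R,h)$ be a
random pair such that $R$ is a uniform subset of $[n]$, $h\in\cH$, and $h=+$ on
$R$. If $\E|h|_-\geq n/4$, then $n\leq25d$. If $\E|h|_-\geq n/8$, then
$n\leq60d$.
\end{corollary}

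\subsection{The Pairwise Vote}

An \emph{oracle} is any map sending each finite $\gamma$-separable set of
examples to a function of $\G$ that $\gamma$-separates it. We fix one.

\begin{definition}[Pairwise vote]
Let $z_1,\dots,z_m$ be $\gamma$-separable. For $R\subset[m]$, let $g^R$ be the
output of the oracle on $\{z_i:i\in R\}$. The classifier $V(z_1,\dots,z_m)$
assigns $x$ to the category $k$ if, for every $l\neq k$, more than half of the
sets $R$ satisfy $g^R_k(x)>g^R_l(x)$. At most one category qualifies, and the
output is $*$ if none does. The classifier $V_B$ is defined likewise from $B$
independent uniform sets $R$.
\end{definition}

This is bagging \citep{Bre96} combined with Condorcet's rule. The winner need
not be ranked first by any $g^R$.

\begin{theorem}
\label{thm:loo}
Let $\gamma\geq0$ and $D=D_\gamma(\G)$.
\begin{enumerate}
\item For every $\gamma$-separable sequence $z_1,\dots,z_n$, there are at most
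$25D$ indices $i$ such that $V((z_j)_{j\neq i})$ errs on $z_i$.
\item If $L_\gamma(g)=0$ for some $g\in\G$, then the votes computed on the
sample satisfy
\[
\E L(V)\leq\frac{25D}{m+1},\qquad
\E L(V_B)\leq\frac{60D}{m+1}+(C-1)e^{-B/8}.
\]
\item If $D\geq2$, there are an oracle and a law $P$ as in item 2 for which
$\E L(V)\geq\frac{\min\{D-1,m\}}{e(m+1)}$.
\end{enumerate}
\end{theorem}

Thus $D_\gamma$ characterizes the performance of the vote under the worst
oracle. Since $B=\lceil8\ln(Cm)\rceil$ subsamples suffice, the factor $\ln C$ is
now paid in calls to the oracle and no longer in examples.

The proof freezes, for each example, a competitor that defeats the vote, and
then studies the resulting binary problem. This idea is borrowed from
adversarially robust learning, with competing categories in the role of
perturbations. Votes of robust minimizers go back to \citet{MonHanSre19}, and,
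as we recall it, \citet{Mon26} analyzes bagging for VC classes in this way.
Related analyses of binary votes are in \citet{Lar23} and \citet{AdeEtAl24}.

Theorem~\ref{thm:loo} supplies the missing bound on the DS dimension. A
\emph{pseudo-cube} is a nonempty set $Q\subset\Y^n$ such that, for each $y\in Q$
and $i\in[n]$, some element of $Q$ differs from $y$ exactly at $i$.

\begin{corollary}
\label{cor:ds}
If the $\gamma$-separable labelings of $n$ points contain a pseudo-cube, then
$n\leq50D_\gamma(\G)$.
\end{corollary}

\section{Structural Results}
\label{sec:struct}

\subsection{General Classes}

Each triple involves only two component functions. For this reason, the
transition to the binary case loses no function of $C$, either as a factor or in
the scale.

\begin{lemma}
\label{lem:components}
For $\gamma>0$, $D_\gamma(\G)\leq6\sum_{k=1}^C\Ent(\gamma/8,\G_k)$.
Consequently:
\begin{enumerate}
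\item if $\G$ is $M$-bounded and $\gamma\leq M$, then
$D_\gamma(\G)\leq K\ln(2M/\gamma)\sum_k\frac\gamma K\fat(\G_k)$;
\item if $\eta\fat(\G_k)\leq A\eta^{-p}$ for all $k$ and $\eta>0$, where $p>0$,
then $D_\gamma(\G)\leq K_pCA\gamma^{-p}$.
\end{enumerate}
\end{lemma}

The next lemma takes the coupling between the outputs into account. Let
$\kappa$ be a kernel with $\kappa(x,x)\leq\Lambda_\X^2$. For $q\in[2,\infty]$,
let $\G_{q,\Lambda}$ be the class of the $C$-tuples of functions of its
reproducing kernel Hilbert space whose vector of norms has $\ell_q$-norm at most
$\Lambda$. For $q=2$ this class contains that of the usual $C$-category support
vector machine.

\begin{lemma}
\label{lem:coupled}
\begin{enumerate}
\item For every $\G$ and $\gamma>0$,
$\min\{1,\sqrt{D_\gamma(\G)/m}\}\leq4\bar R_m(\G)/\gamma$.
\item For $\gamma>0$,
$D_\gamma(\G_{q,\Lambda})\leq2C^{1-2/q}(\Lambda\Lambda_\X/\gamma)^2$.
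\item For $\gamma\geq0$, $D_\gamma(\G)$ is at most the VC dimension of the
family of sets $\{(x,k,l):g_k(x)>g_l(x)\}$, $g\in\G$. In particular, if $g_k(x)$
is computed from a fixed encoding of $(x,k)$ by a ReLU network of fixed
architecture, with $W\geq2$ parameters and $L$ layers, then
$D_\gamma(\G)\leq KWL\ln W$.
\end{enumerate}
\end{lemma}

\subsection{Convex Classes and the Margin Natarajan Dimension}

\begin{theorem}
\label{thm:convex}
If $\G$ is convex and $M$-bounded, then for $\gamma\in(0,M]$,
\[
D_\gamma(\G)\leq130\,\frac M\gamma\cdot\frac\gamma4\Ndim(\rho_\G).
\]
\end{theorem}

The left-hand side cannot be replaced with the margin Graph dimension, as the
convex hull in Example~\ref{ex:cantor} shows. Nor can convexity be dropped. For
indicator scores $g_k(x)=\mathbf 1\{h(x)=k\}$, the margin Natarajan dimension is
at most the ordinary Natarajan dimension of the classifiers $h$.
\citet{BruEtAl22} construct finite pseudo-cubes of every dimension with
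Natarajan dimension $1$, and Corollary~\ref{cor:ds} makes $D_{1/4}$ unbounded on
those classes.

\section{Guaranteed Risks}
\label{sec:risks}

\subsection{The Main Bound}

We now drop separability. Let $\hat g\in\G$ be the output of an arbitrary
training algorithm and let $U=\{i\in[m]:\rho_{\hat g}(Z_i)>\gamma\}$. Fix
$\delta\in(0,1)$ and an integer $d\geq\max\{1,D_\gamma(\G)\}$. Set
\[
r=750d,\qquad N=r+\ln(1/\delta),\qquad T=\lfloor\log_2(m/N)\rfloor.
\]
If $T<1$, take $\hat h=\dr_{\hat g}$. Otherwise, carry out the following steps
for $t=1,\dots,T$.
\begin{enumerate}
\item Give weight $1$ to each $i\notin U$. Give weight $16^j$ to each $i\in U$,
where $j$ is the number of classifiers among $f_1,\dots,f_{t-1}$ that err on
$Z_i$. Normalize the weights into a probability $\mu_t$ on $[m]$.
\item Draw $r$ indices independently from $\mu_t$ and discard those outside $U$.
Let $f_t$ be the pairwise vote $V$ of the remaining examples. Repeat the draw
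until $\mu_t\{i\in U:f_t(X_i)\neq Y_i\}\leq1/15$.
\item Let $h_t(x)$ be the category predicted by more than half of
$f_1,\dots,f_t$, or $*$ if there is none.
\end{enumerate}
Let $\hat h$ be the first $h_t$ whose training error is at most
$L_{\gamma,m}(\hat g)$, or $h_T$ if there is none.

\begin{theorem}
\label{thm:risk}
For every class $\G$, every $\gamma\geq0$, every training algorithm and every
$P$, with probability at least $1-\delta$ over the sample and the draws,
\[
L(\hat h)\leq L_{\gamma,m}(\hat g)+450\sqrt{\frac{750d+\ln(1/\delta)}{m}}.
\]
Consequently,
$m_\gamma(\G,\epsilon,\delta)\leq K\big(D_\gamma(\G)+\ln(e/\delta)\big)/\epsilon^2$
for $\epsilon\in(0,1)$.
\end{theorem}

Boosting on the correctly classified part of the sample is the reduction of
\citet{DavMorYeh16}, which loses logarithms of $m$. We avoid them through the
stopping rule and by chaining along $h_1,h_2,\dots$. Each link of the chain is
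controlled by a change of measure, as with max-information \citep{DwoEtAl15}.
See \citet{AudBou07} for an earlier combination of chaining with changes of
measure.

\subsection{Optimality}

\begin{theorem}
\label{thm:minimax}
Let $C\geq2$, $\gamma>0$ and $\epsilon,\delta\in(0,1/64)$. For each family
below, the supremum of $m_\gamma(\G,\epsilon,\delta)$ over the family is of
order
\[
\frac{\Gamma+\ln(1/\delta)}{\epsilon^2}.
\]
The implied constants are absolute, except that they depend on $p$ in item 2.
\begin{enumerate}
\item The $M$-bounded classes with $\eta\fat(\G_k)\leq d$ for all $k$ and
$\eta$, where $d\geq1$ is an integer and $18\gamma\leq M$:
\[
\Gamma=Cd\ln(M/\gamma).
\]
\item The $M$-bounded classes with $\eta\fat(\G_k)\leq A\eta^{-p}$ for all $k$
and $\eta$, where $3\gamma\leq M$ and $A(2\gamma)^{-p}\geq1$:
\[
\Gamma=CA\gamma^{-p}.
\]
\item The classes $\G_{q,\Lambda}$, over all kernels bounded by $\Lambda_\X^2$,
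where either $3\gamma C^{1/q}\leq\Lambda\Lambda_\X$, or $q=2$ and
$5\gamma\leq\Lambda\Lambda_\X$:
\[
\Gamma=C^{1-2/q}(\Lambda\Lambda_\X/\gamma)^2.
\]
\end{enumerate}
\end{theorem}

These are worst-case statements. When all the categories use the same convex
class of scores, there is also a converse for each individual class, at the
price of a change of scale that does not involve $C$.

\begin{theorem}
\label{thm:each}
Let $\G=\G_0^C$, where $\G_0$ is a convex class of functions with values in
$[-M,M]$. Let $\gamma\in(0,M]$ and $\gamma'=\gamma^2/(KM)$. Then
$D_\gamma(\G)\leq K\ln(2M/\gamma)\,\nu_{\gamma'}(\G)$. Hence, for
$\epsilon,\delta\in(0,1/64)$,
\[
m_{\gamma'}(\G,\epsilon,\delta)\geq
\frac{D_\gamma(\G)}{K\ln(2M/\gamma)\,\epsilon^2}.
\]
\end{theorem}

\subsection{Comparative Study}

At a fixed confidence level, Theorem~\ref{thm:risk} and Section~\ref{sec:struct}
give \eqref{eq:goal} with the following confidence intervals, up to constant
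factors and an additive term of order $m^{-1/2}$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
Hypothesis on $\G$ & Confidence interval\\
\hline
$\eta\fat(\G_k)\leq A\eta^{-p}$ & $\sqrt{CA\gamma^{-p}/m}$\\
None & $\bar R_m(\G)/\gamma$\\
$C$-category support vector machine & $\Lambda\Lambda_\X/(\gamma\sqrt m)$\\
ReLU scores, $\gamma\geq0$ & $\sqrt{WL\ln(W)/m}$\\
Convex, $M$-bounded, $d_N=\frac\gamma4\Ndim(\rho_\G)$ & $\sqrt{Md_N/(\gamma m)}$\\
\hline
\end{tabular}
\end{center}
The first line holds for every $p>0$. By Proposition~\ref{prop:sup} with
$d=\lfloor A(3\gamma)^{-p}\rfloor$, any supremum inequality under the same
hypothesis is worse by a factor of order $\sqrt{\ln C}$, for small $\gamma$ and
large $m$. The second line has exactly the form of the binary margin bound. In
the fourth line, the categories may be all the sequences of a given length, and
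that length matters only through the size of the network. The last line trades
the factor $\ln(Cm)$ of \citet{Gue20} for $\sqrt{M/\gamma}$, so it stays
informative for arbitrarily large $C$.

\section{Conclusions}
\label{sec:concl}

Once the decision rule may be a vote, multi-category learning is no harder than
comparing the true category with one competitor per example. This yields the
exact joint dependence of the optimal guaranteed risk on $m$, $C$ and $\gamma$
under the standard hypotheses. For convex classes, it also confirms that the
margin Natarajan dimension is a sufficient capacity measure, whatever the number
of categories.

Three limitations remain. The numerical constants are far from practical. We do
not know the optimal form of the factor $M/\gamma$ in Theorem~\ref{thm:convex}.
Finally, the challenger dimension does not characterize learnability by
arbitrary rules: for indicator scores with an unused category and $\gamma<1/2$,
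it reduces to the Graph dimension.

\begin{thebibliography}{99}
\small
\bibitem[Aden-Ali et al.(2024)]{AdeEtAl24}
I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen and N.~Zhivotovskiy.
Majority-of-three: the simplest optimal learner? \emph{COLT}, 2024.
\bibitem[Alon et al.(2021)]{AloEtAl21}
N.~Alon, S.~Hanneke, R.~Holzman and S.~Moran. A theory of PAC learnability of
partial concept classes. \emph{FOCS}, 2021.
\bibitem[Alon et al.(2026)]{AloEtAl26}
N.~Alon, S.~Hanneke, S.~Moran and T.~Waknine. Uniform convergence at optimal
rate and scale. arXiv:2610.24336, 2026.
\bibitem[Anthony and Bartlett(1999)]{AntBar99}
M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical
Foundations}. Cambridge University Press, 1999.
\bibitem[Attias and Kontorovich(2024)]{AttKon24}
I.~Attias and A.~Kontorovich. Fat-shattering dimension of $k$-fold aggregations.
\emph{JMLR}, 25, 2024.
\bibitem[Audibert and Bousquet(2007)]{AudBou07}
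J.-Y. Audibert and O.~Bousquet. Combining PAC-Bayesian and generic chaining
bounds. \emph{JMLR}, 8, 2007.
\bibitem[Bartlett et al.(2019)]{BarEtAl19}
P.~L. Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight VC-dimension
and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR},
20, 2019.
\bibitem[Breiman(1996)]{Bre96}
L.~Breiman. Bagging predictors. \emph{Machine Learning}, 24, 1996.
\bibitem[Brukhim et al.(2022)]{BruEtAl22}
N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran and A.~Yehudayoff. A characterization
of multiclass learnability. \emph{FOCS}, 2022.
\bibitem[Cohen et al.(2025)]{CohEtAl25}
A.~Cohen, L.~Erez, S.~Hanneke, T.~Koren, Y.~Mansour, S.~Moran and Q.~Zhang.
Sample complexity of agnostic multiclass classification: Natarajan dimension
strikes back. Preprint, 2025.
\bibitem[Daniely et al.(2015)]{DanEtAl15}
A.~Daniely, S.~Sabato, S.~Ben-David and S.~Shalev-Shwartz. Multiclass
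learnability and the ERM principle. \emph{JMLR}, 16, 2015.
\bibitem[Daniely and Shalev-Shwartz(2014)]{DanSha14}
A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems.
\emph{COLT}, 2014.
\bibitem[David et al.(2016)]{DavMorYeh16}
O.~David, S.~Moran and A.~Yehudayoff. Supervised learning through the lens of
compression. \emph{NIPS}, 2016.
\bibitem[Dwork et al.(2015)]{DwoEtAl15}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth.
Generalization in adaptive data analysis and holdout reuse. \emph{NIPS}, 2015.
\bibitem[Eisenstat and Angluin(2007)]{EisAng07}
D.~Eisenstat and D.~Angluin. The VC dimension of $k$-fold union.
\emph{Information Processing Letters}, 101, 2007.
\bibitem[Foster and Rakhlin(2019)]{FosRak19}
D.~J. Foster and A.~Rakhlin. $\ell_\infty$ vector contraction for Rademacher
complexity. Preprint, 2019.
\bibitem[Guermeur(2007)]{Gue07}
Y.~Guermeur. VC theory of large margin multi-category classifiers. \emph{JMLR},
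8, 2007.
\bibitem[Guermeur(2020)]{Gue20}
Y.~Guermeur. Combinatorial and structural results for
$\gamma$-$\Psi$-dimensions. arXiv:1809.07310, version of September 2020.
\bibitem[Kontorovich and Weiss(2014)]{KonWei14}
A.~Kontorovich and R.~Weiss. Maximum margin multiclass nearest neighbors.
\emph{ICML}, 2014.
\bibitem[Larsen(2023)]{Lar23}
K.~G. Larsen. Bagging is an optimal PAC learner. \emph{COLT}, 2023.
\bibitem[Lei et al.(2019)]{LeiEtAl19}
Y.~Lei, \"U.~Dogan, D.-X. Zhou and M.~Kloft. Data-dependent generalization
bounds for multi-class classification. \emph{IEEE Trans. Inform. Theory}, 65,
2019.
\bibitem[Mendelson and Vershynin(2003)]{MenVer03}
S.~Mendelson and R.~Vershynin. Entropy and the combinatorial dimension.
\emph{Invent. Math.}, 152, 2003.
\bibitem[Montasser(2026)]{Mon26}
O.~Montasser. Bagging robustly learns VC classes with linear sample complexity.
Preprint, 2026. Cited from memory; no result of it is used here.
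\bibitem[Montasser et al.(2019)]{MonHanSre19}
O.~Montasser, S.~Hanneke and N.~Srebro. VC classes are adversarially robustly
learnable, but only improperly. \emph{COLT}, 2019.
\bibitem[Musayeva et al.(2019)]{MusLauGue19}
K.~Musayeva, F.~Lauer and Y.~Guermeur. Rademacher complexity and generalization
performance of multi-category margin classifiers. \emph{Neurocomputing}, 342,
2019.
\bibitem[Pabbaraju(2026)]{Pab26}
C.~Pabbaraju. The optimal sample complexity of multiclass and list learning.
arXiv:2604.24749, 2026.
\bibitem[Pajor(1985)]{Paj85}
A.~Pajor. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, 1985.
\bibitem[Rudelson and Vershynin(2006)]{RudVer06}
M.~Rudelson and R.~Vershynin. Combinatorics of random processes and sections of
convex bodies. \emph{Ann. of Math.}, 164, 2006.
\end{thebibliography}

\appendix

\section{Proofs of the Basic Results}

\begin{proof}[Proof of Proposition~\ref{prop:sup}]
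For $d\geq5$, \citet{EisAng07} provide a family of sets of VC dimension at most
$d$ whose $(C-1)$-fold unions shatter $n\geq\max\{2,Cd\ln(C)/K\}$ points. For
$k<C$, let $\G_k$ consist of the indicators of these sets, multiplied by
$6\gamma$. Let $\G_C$ contain only the constant $3\gamma$. Let $P$ be uniform on
the $n$ points, all labeled $C$.

The margin equals $-3\gamma/2$ on the union of the chosen sets and $3\gamma/2$
elsewhere. The supremum is therefore the total variation distance between $P$
and the empirical measure. Its expectation is $\frac n{2m}\E|\beta-m/n|$, where
$\beta$ is binomial with parameters $m$ and $1/n$. It remains to use the
standard estimate $\E|\beta-m/n|\geq\min\{m/n,\sqrt{m/n}\}/K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
If $\rho_g(x,c)>\gamma$, then $g_c(x)\geq g_y(x)$, which gives the first
inequality. If $g_c(x)\geq g_y(x)$, then some $k\neq y$ has maximal score, so
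$\max_{k\neq y}\rho_g(x,k)\geq0$. This gives the second inequality, with biases
$\gamma/2$.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:cantor}]
For the Graph dimension, label all the points $0$ and take zero biases.

Suppose that two triples are challenged. If $y_1\neq0$, the condition $1\in R$
forces the witness to be $g^{y_1}$. If $y_1=0$, the condition $1\notin R$ forces
it to be $g^{c_1}$. In both cases two different sets $R$ share a witness, which
is impossible.

Finally, suppose that the convex hull shatters $j$ triples in the sense of
$\eta\Ndim$. On the mixture with weight vector $\lambda$, the quantity
$\Delta_i=g_{y_i}(x_i)-g_{c_i}(x_i)$ is affine in $\lambda$, with a gradient of
Euclidean norm at most $\sqrt2$. Also $\|\lambda\|_2\leq1$. The witness of $R$
has $\Delta_i\geq2b_i+2\eta$ on $R$ and $\Delta_i\leq2b_i-2\eta$ off $R$. Hence
$2\eta j\leq\E\sup_\lambda\sum_i\sigma_i\Delta_i\leq\sqrt{2j}$.
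\end{proof}

\section{Proofs of the Combinatorial Results}

Let $H$ be the binary entropy function. We use the bound
$\sum_{j\leq\alpha n}\binom nj\leq2^{nH(\alpha)}$, valid for $\alpha\leq1/2$.

\begin{proof}[Proof of Lemma~\ref{lem:pajor}]
We argue by induction on $n$. For $n=0$ the two sides are equal. For $n\geq1$,
let $\cH'$, $\cH_+$ and $\cH_-$ be the restrictions to $[n-1]$ of $\cH$,
$\{h\in\cH:h(n)=+\}$ and $\{h\in\cH:h(n)=-\}$. Let $R\subset[n-1]$. Then
$w_\cH(R\cup\{n\})=w_{\cH_+}(R)$. Since $w_{\cH_-}\leq w_{\cH'}$, we also have
\[
w_\cH(R)\leq\max\{w_{\cH'}(R),2w_{\cH_-}(R)\}\leq w_{\cH'}(R)+w_{\cH_-}(R).
\]
By induction, the average of $w_\cH$ is at most
$\frac12\big(s(\cH')+s(\cH_+)+s(\cH_-)\big)$. Clearly $s(\cH')\leq s(\cH)$. A
set $S$ shattered by $\cH_+$ or $\cH_-$ is shattered by $\cH$. If it is
shattered by both, then $\cH$ also shatters $S\cup\{n\}$. Therefore
$s(\cH_+)+s(\cH_-)\leq s(\cH)$.
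\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:extract}]
Jensen's inequality and Lemma~\ref{lem:pajor} give
$2^{\E|h|_-}\leq s(\cH)\leq\sum_{j\leq d}\binom nj$. Since $H(1/25)<1/4$ and
$H(1/60)<1/8$,
\begin{equation}
\label{eq:count}
s(\cH)\geq2^{n/4}\ \Rightarrow\ n\leq25d,\qquad
s(\cH)\geq2^{n/8}\ \Rightarrow\ n\leq60d.
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loo}]
Write $z_i=(x_i,y_i)$. Let $R$ be a uniform subset of $[n]$ and let $g^R$ be the
output of the oracle on $\{z_i:i\in R\}$. For $\theta\in\{1/2,1/4\}$, let
$E_\theta$ be the set of indices $i$ for which some $c_i\neq y_i$ satisfies
\[
\mathbb P\big(g^R_{c_i}(x_i)\geq g^R_{y_i}(x_i)\ \big|\ i\notin R\big)\geq\theta.
\]
Fix such a $c_i$ for each $i\in E_\theta$. To each $g\in\G$, associate the
partial function on $E_\theta$ whose value at $i$ is $+$ if
$\rho_g(z_i)>\gamma$, is $-$ if $g_{c_i}(x_i)\geq g_{y_i}(x_i)$, and is $\star$
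otherwise. The first two cases exclude each other because $\gamma\geq0$.

By Definition~\ref{def:D}, this partial class shatters no set of more than $D$
elements. The function associated with $g^R$ equals $+$ on $R\cap E_\theta$,
which is a uniform subset of $E_\theta$. Its expected number of signs $-$ is at
least $\theta|E_\theta|/2$. By Corollary~\ref{cor:extract},
\[
|E_{1/2}|\leq25D,\qquad|E_{1/4}|\leq60D.
\]

The vote $V((z_j)_{j\neq i})$ errs on $z_i$ exactly when $i\in E_{1/2}$. This
proves item 1. If $i\notin E_{1/4}$, Hoeffding's inequality and a union bound
over the competitors show that $V_B((z_j)_{j\neq i})$ errs on $z_i$ with
probability at most $(C-1)e^{-B/8}$. Both votes are symmetric in their inputs,
so item 2 follows by exchangeability with $n=m+1$.

For item 3, let $n=\min\{D-1,m\}$ and take $n+1$ challenged triples. Give mass
$1/(m+1)$ to $(x_i,y_i)$ for $i\leq n$, and the remaining mass to the last
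example. Let the oracle return the witness $g^R$ on $\{(x_i,y_i):i\in R\}$. The
vote then errs on each of these examples that is absent from the sample. Each of
the first $n$ is absent with probability $(1-\frac1{m+1})^m\geq1/e$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ds}]
Fix $i$ and group the elements of the pseudo-cube by their restriction to
$[n]\setminus\{i\}$. Each group has at least two elements, and the leave-one-out
prediction at $i$ is correct for at most one of them. The number of
leave-one-out errors therefore averages at least $n/2$ over the pseudo-cube. By
Theorem~\ref{thm:loo}, it never exceeds $25D_\gamma(\G)$.
\end{proof}

\section{Proofs of the Structural Results}

In this appendix, $(x_i,y_i,c_i)_{i\in[n]}$ is a $\gamma$-challenged family with
$n\geq1$ and witnesses $g^R$. We set $\Delta_i(g)=g_{y_i}(x_i)-g_{c_i}(x_i)$, so
that
\begin{equation}
\label{eq:gap}
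\Delta_i(g^R)>2\gamma\ \ (i\in R),\qquad\Delta_i(g^R)\leq0\ \ (i\notin R).
\end{equation}
We use two published entropy bounds. Theorem~1 of \citet{MenVer03} states that
if $\F$ takes its values in $[-M,M]$ and $\eta<M$, then
\begin{equation}
\label{eq:MV}
\Ent(\eta,\F)\leq K\ln(2M/\eta)\cdot\tfrac\eta K\fat(\F).
\end{equation}
Theorem~1.3 of \citet{RudVer06} states that if, for some $a>1$, one has
$(a\eta)\fat(\F)\leq\frac12\,\eta\fat(\F)$ for all $\eta>0$, then
\begin{equation}
\label{eq:RV}
\Ent(\eta,\F)\leq K_a\cdot\tfrac\eta K\fat(\F),
\end{equation}
where $K_a$ depends only on $a$.

\subsection{General Classes}

\begin{proof}[Proof of Lemma~\ref{lem:components}]
Let $I_k=\{i:k\in\{y_i,c_i\}\}$, so that $\sum_k|I_k|=2n$. For each nonempty
$I_k$, take a minimal $\gamma/8$-net of $\G_k$ in the empirical $L_2$ metric on
$(x_i)_{i\in I_k}$. Given $R$, replace each component of $g^R$ with a nearest
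net element, and call the result $g'$. Then
\[
\sum_i|\Delta_i(g^R)-\Delta_i(g')|\leq\sum_k|I_k|\,\gamma/8=n\gamma/4.
\]
By \eqref{eq:gap}, the set $\{i:\Delta_i(g')>\gamma\}$ differs from $R$ in at
most $n/4$ elements. Counting the sets $R$ gives
$n\leq\sum_k\Ent(\gamma/8,\G_k)+nH(1/4)$. Since $1-H(1/4)>1/6$, the main
inequality follows. Item 1 is then a consequence of \eqref{eq:MV}.

For item 2, let $\F$ be the class of the functions $f$ on the disjoint union of
$\X$ and $\{1,2,\dots\}$ such that $f|_\X\in\G_k$ and $|f(j)|\leq(A/j)^{1/p}$
for all $j$. Then $\eta\fat(\F)$ lies between $\lfloor A\eta^{-p}\rfloor$ and
$2\lfloor A\eta^{-p}\rfloor$. Thus \eqref{eq:RV} applies with $a=4^{1/p}$, and
$\Ent(\eta,\G_k)\leq\Ent(\eta,\F)\leq K_pA\eta^{-p}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coupled}]
For item 1, take $n=\min\{D_\gamma(\G),m\}$ and repeat each triple
$r=\lfloor m/n\rfloor\geq m/(2n)$ times. Jensen's inequality shows that
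$m\bar R_m(\G)$ is nondecreasing in $m$. Together with \eqref{eq:gap} and
Khintchine's inequality, this gives
\[
2m\bar R_m(\G)\geq\E\sup_g\sum_{i\leq n}\sum_{j\leq r}
\sigma_{ij}\big(\Delta_i(g)-\gamma\big)
\geq\gamma\sum_{i\leq n}\E\Big|\sum_{j\leq r}\sigma_{ij}\Big|
\geq\gamma n\sqrt{r/2}\geq\tfrac\gamma2\sqrt{nm}.
\]

For item 2, work in the Hilbert direct sum of $C$ copies of the kernel space.
There, $\G_{q,\Lambda}$ lies in the ball of radius $C^{1/2-1/q}\Lambda$, and
$\Delta_i$ is a linear form of norm at most $\sqrt2\Lambda_\X$. Hence
\[
\gamma n\leq\E\sup_g\sum_i\sigma_i\Delta_i(g)
\leq C^{1/2-1/q}\Lambda\Lambda_\X\sqrt{2n}.
\]

For item 3, \eqref{eq:gap} shows that the triples are shattered by the stated
family of sets. The difference of two scores is computed by a ReLU network with
$O(W)$ parameters and $O(L)$ layers. Such networks have VC dimension
$O(WL\ln W)$ \citep{BarEtAl19}.
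\end{proof}

\subsection{Convex Classes}

The idea is to reveal a random set $R$ block by block, averaging the witnesses
over the part not yet revealed. The top score is a bounded submartingale, so it
barely increases during some block. A category that is on top before that block
stays near the top after it.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $d_N=\frac\gamma4\Ndim(\rho_\G)$. We use the biases $3\gamma/4$, for which
the two conditions defining $d_N$ read
\begin{equation}
\label{eq:signs}
(+)\quad\rho_g(x_i,y_i)\geq\gamma,\qquad\qquad
(-)\quad\rho_g(x_i,c'_i)\geq-\gamma/2.
\end{equation}
They exclude each other when $c'_i\neq y_i$. The vector $g^\emptyset(x_1)$ has a
maximal coordinate $c'_1\neq y_1$, so $g^{[n]}$ and $g^\emptyset$ show that
$d_N\geq1$. Let $J=\lceil4M/\gamma\rceil\leq5M/\gamma$ and
$r=\lfloor n/J\rfloor$. It suffices to prove $r\leq25d_N$, since then
$n<J(r+1)\leq26Jd_N$. We may assume $r\geq1$.

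\emph{Choice of a block.} Let $R$ be a uniform subset of $[n]$. For
$S\subset[n]$ and $i\notin S$, define the following function of $R\cap S$:
\[
a(i,S)=\E\big[g^R(x_i)\ \big|\ R\cap S,\ i\notin R\big]\in[-M,M]^C.
\]
For $0\leq t<n$, let $\Phi(t)=\E\max_la_l(i,S)$, where $(i,S)$ is independent of
$R$ and uniform subject to $|S|=t$ and $i\notin S$. By Jensen's inequality,
$\Phi$ is nondecreasing. Its values lie in $[-M,M]$. Hence some
$j\in\{0,\dots,J-1\}$ satisfies
\[
\Phi(jr+r-1)-\Phi(jr)\leq2M/J\leq\gamma/2.
\]
Draw disjoint sets $S$ and $B$, of sizes $jr$ and $r$, uniformly and
independently of $R$.

\emph{Choice of the competitors.} Let $i\in B$. By \eqref{eq:gap},
$a_{c_i}(i,S)\geq a_{y_i}(i,S)$. Thus $a(i,S)$ has a maximal coordinate
$c'_i\neq y_i$, which we choose as a function of $(i,S,R\cap S)$. Given $S$ and
$B$, let
\[
\bar g=\E\big[g^R\ \big|\ R\cap(S\cup B)\big].
\]
This function belongs to $\G$ by convexity. The margin is concave in $g$, so
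$\bar g$ satisfies $(+)$ at every $i\in R\cap B$.

\emph{The competitors stay near the top.} Now let $i$ be uniform in $B$. On the
event $i\notin R$, we have $\bar g(x_i)=a(i,(S\cup B)\setminus\{i\})$. The
conditional mean of this vector, given that event and $(i,S,B,R\cap S)$, is
$a(i,S)$. Therefore
\[
\E\Big[\max_l\bar g_l(x_i)-\bar g_{c'_i}(x_i)\ \Big|\ i\notin R\Big]
=\Phi(jr+r-1)-\Phi(jr)\leq\gamma/2.
\]
The quantity in brackets is nonnegative. By Markov's inequality, it is at most
$\gamma$ with conditional probability at least $1/2$. In that case $\bar g$
satisfies $(-)$ at $i$. So $\bar g$ satisfies $(-)$ at $r/4$ or more indices of
$B$ on average.

Fix a value of $(S,B,R\cap S)$ for which the conditional average is still at
least $r/4$. The $c'_i$ are now fixed and $R\cap B$ is still uniform. The
partial class on $B$ defined from $\G$ by \eqref{eq:signs} shatters no set of
more than $d_N$ elements. Corollary~\ref{cor:extract} gives $r\leq25d_N$.
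\end{proof}

\section{Proofs of the Guaranteed Risks}

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Let $\zeta=\sqrt{N/m}$. If $T<1$, then $450\zeta>1$ and the inequality is
trivial. Otherwise $2^{-T}\leq2\zeta^2$, and $\zeta\leq2^{-t/2}$ for $t\leq T$.
Let $\ell_t$ be the zero-one loss function of $h_t$, with $\ell_0=0$. Let
$u=L_{\gamma,m}(\hat g)=1-|U|/m$, and let $P_m$ denote averaging over $i\in[m]$.

\emph{Step 1: progress on $U$.} Draw $r+1$ indices independently from $\mu_t$.
Those in $U$ give a $\gamma$-separable sequence. By Theorem~\ref{thm:loo} and
exchangeability, a single draw in round $t$ satisfies
\[
\E\,\mu_t\{i\in U:f_t(X_i)\neq Y_i\}\leq\frac{25d}{r+1}\leq\frac1{30}.
\]
It is therefore accepted with probability at least $1/2$. An accepted draw
multiplies the total weight by at most $1+15/15=2$. After $t$ rounds, an index
of $U$ misclassified by $h_t$ has weight at least $16^{t/2}=4^t$. Hence
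\begin{equation}
\label{eq:progress}
P_m(\ell_t\mathbf 1_U)\leq2^{-t}.
\end{equation}
Moreover, the total weight is at least $m$, so $\mu_t(i)\leq16^{t-1}/m$.

\emph{Step 2: one link of the chain.} The \emph{transcript} of the first $t$
rounds lists the $rt$ accepted indices, with one bit per index telling whether
it was kept. There are at most $(2m)^{rt}$ possible transcripts. By Step 1,
given the sample and $\hat g$, each has probability at most
\[
\pi_t=\prod_{s=1}^t2\,(16^{s-1}/m)^r,\qquad\text{and}\qquad
(2m)^{rt}\pi_t\leq4^{rt^2}.
\]

Consider first a deterministic transcript. Extend $V$ by the constant $*$ to
nonseparable inputs. The transcript then defines the function
$\xi_t=\ell_t-\ell_{t-1}$, with values in $\{-1,0,1\}$, from at most $rt$
examples at fixed positions. Replace these examples with fresh independent
copies, and let $P'_m$ be the resulting empirical measure. It comes from an
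i.i.d.\ sample independent of $\xi_t$. For $\lambda\in(0,1/2]$, the inequality
$\ln(1+v)\geq v-v^2$, valid for $v\geq-1/2$, gives
\[
P\exp(-\lambda\xi_t-\lambda^2|\xi_t|)\leq1-\lambda P\xi_t\leq
\exp(-\lambda P\xi_t).
\]
By Markov's inequality, outside an event of probability $e^{-a}$ we have
$P\xi_t\leq P'_m\xi_t+\lambda P'_m|\xi_t|+a/(\lambda m)$. Restoring the original
examples yields
\begin{equation}
\label{eq:link}
P\xi_t\leq P_m\xi_t+\lambda P_m|\xi_t|+\frac a{\lambda m}+\frac{3rt}m.
\end{equation}
For a deterministic transcript, the failure of \eqref{eq:link} is thus an event
depending only on the sample, of probability at most $e^{-a}$. Summing over the
transcripts, \eqref{eq:link} fails for the actual transcript with probability at
most $(2m)^{rt}\pi_te^{-a}\leq4^{rt^2}e^{-a}$.

For each $t\leq T$, choose
\[
\lambda_t=\tfrac12\zeta2^{t/2}\leq\tfrac12,\qquad
a_t=rt^2\ln4+t\ln2+\ln(1/\delta)\leq3Nt^2.
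\]
Then, with probability at least $1-\delta$, for all $t\leq T$,
\begin{equation}
\label{eq:links}
P\xi_t\leq P_m\xi_t+\lambda_tP_m|\xi_t|+9t^22^{-t/2}\zeta.
\end{equation}

\emph{Step 3: summation.} Let $\hat h=h_\tau$ and
$v=\max\{0,u-P_m\ell_\tau\}$. Let $e_t=P_m|\ell_t-\mathbf 1_{[m]\setminus U}|$.
We have the identity
\[
e_t=2P_m(\ell_t\mathbf 1_U)+u-P_m\ell_t.
\]
For $1\leq t<\tau$, the stopping rule gives $P_m\ell_t>u$, so that
$e_t\leq2^{1-t}$ by \eqref{eq:progress}. The same bound holds trivially for
$t=0$. Likewise $e_\tau\leq2^{1-\tau}+v$. Thus, for $t\leq\tau$,
\[
P_m|\xi_t|\leq e_{t-1}+e_t\leq6\cdot2^{-t}+v\,\mathbf 1\{t=\tau\}.
\]
Summing \eqref{eq:links} over $t\leq\tau$ gives
\[
L(\hat h)\leq P_m\ell_\tau+\frac v2+\zeta\sum_{t\geq1}(3+9t^2)2^{-t/2}
\leq\max\{u,P_m\ell_\tau\}+440\zeta.
\]
If $P_m\ell_\tau>u$, then $\tau=T$, and \eqref{eq:progress} gives
$P_m\ell_\tau\leq u+2^{-T}\leq u+2\zeta$. This proves the guaranteed risk.

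For the sample complexity, let $\hat g$ minimize $L_{\gamma,m}$, and apply
Hoeffding's inequality to one fixed near-minimizer of $L_\gamma$.
\end{proof}

\subsection{Lower Bounds}

For $\epsilon,\delta\in(0,1/64)$, agnostic learning of all the binary functions
on $n\geq1$ points requires at least $(n+\ln(1/\delta))/(K\epsilon^2)$ examples
\citep[Theorem~5.2]{AntBar99}. Consider the laws supported on points and pairs
of categories witnessing $\nu_\gamma(\G)$. For these laws, $\inf_gL_\gamma(g)$
is the Bayes risk, and predicting outside the pair never helps. Hence, if
$\nu_\gamma(\G)\geq1$,
\begin{equation}
\label{eq:lower}
m_\gamma(\G,\epsilon,\delta)\geq
\frac{\nu_\gamma(\G)+\ln(1/\delta)}{K\epsilon^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bounds follow from Theorem~\ref{thm:risk} and
Lemmas~\ref{lem:components} and~\ref{lem:coupled}. By \eqref{eq:lower}, it
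remains to exhibit classes with $\nu_\gamma$ of order at least $\Gamma$. We use
$\lfloor C/2\rfloor$ disjoint blocks of points. Block $j$ is assigned to the
categories $2j-1$ and $2j$, whose scores vanish outside it. If $C$ is odd, the
last score is zero. We describe one block and its two scores.

\emph{Item 1.} Let $n=\lfloor\log_2(M/(9\gamma))\rfloor\geq1$, and let $\iota$
be a bijection from $\{-1,1\}^n$ onto $\{0,\dots,2^n-1\}$. On $[n]$, let the
first component class consist of the functions
$i\mapsto3\gamma(3\iota(s)+2+s_i)$, and the second of the constants
$3\gamma(3\iota(s)+2)$. The values lie in $[3\gamma,M]$. Each class is totally
ordered, so its fat-shattering dimension is at most $1$ at every scale. Choosing
the same $s$ in both classes realizes the labeling $s$ with margin $3\gamma/2$.
Let the block consist of $d$ disjoint copies of $[n]$, with independent choices
on each copy. The component classes then have dimension at most $d$, and
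$\nu_\gamma\geq\lfloor C/2\rfloor dn$.

\emph{Item 2.} Let the block have $n=\lfloor A(2\gamma)^{-p}\rfloor$ points, and
let both component classes consist of all the functions from the block into
$\{0,3\gamma\}$. Their $\eta$-dimension is $n\leq A\eta^{-p}$ for
$\eta\leq3\gamma/2$, and $0$ for larger $\eta$. We get
$\nu_\gamma\geq\lfloor C/2\rfloor n$.

\emph{Item 3.} Take $\kappa(x,x')=\Lambda_\X^2\mathbf 1\{x=x'\}$. On a block of
$n$ points, the scores $3\gamma s_i$ and $-3\gamma s_i$ realize the labeling $s$
with margin at least $3\gamma/2$. Each has norm $3\gamma\sqrt n/\Lambda_\X$. We
may thus take $n=\lfloor(\Lambda\Lambda_\X C^{-1/q}/(3\gamma))^2\rfloor$ in
every block. For $q=2$ we may instead use a single block, with
$n=\lfloor(\Lambda\Lambda_\X/\gamma)^2/18\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:each}]
By \eqref{eq:lower}, only the first assertion needs a proof. Take a
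$\gamma$-challenged family of size $n\geq1$. By \eqref{eq:gap}, two functions of
$\G_0$ differ by more than $\gamma$ at some point. So $\nu_{\gamma/2}(\G)\geq1$,
and we may assume that $n$ exceeds any given absolute constant.

A random bipartition of $\Y$ yields a subfamily of at least $n/4$ triples in
which no category occurs both as a $y_i$ and as a $c_i$. Keep the triples with
the $\lfloor C/2\rfloor$ most frequent values of $y_i$, then those with the
$\lfloor C/2\rfloor$ most frequent values of $c_i$. At least $n/36$ triples
remain, and we rename their number $n$. Let $\theta=1/100$ and
$I_k=\{i:y_i=k\}$. Let $\Sigma$ be the sum, over the nonempty $I_k$, of the
uniform entropies at scale $\theta\gamma$ of the restrictions of $\G_0$ to
$\{x_i:i\in I_k\}$.

\emph{First case: $\Sigma\geq\theta n$.} By \eqref{eq:MV}, there are sets
$S_k\subset I_k$, of total size at least $n/(K\ln(2M/\gamma))$, whose points are
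shattered by $\G_0$ at scale $\eta=\gamma/K$. Reserve two categories for each
nonempty $S_k$. Given subsets $A_k\subset S_k$, let $f_k^+,f_k^-\in\G_0$ be
witnesses of this shattering for $A_k$ and $S_k\setminus A_k$. With
$t=\gamma/(4M)$, give the two reserved categories the scores
\[
(1-t)\,g^{[n]}_k+t f_k^\pm\in\G_0.
\]
Give every unreserved category the average of the two scores of one fixed pair.

Let $i\in S_k$. At $x_i$, the two scores of the pair reserved for $S_k$ differ
by at least $2t\eta$, in the direction prescribed by $A_k$. Both exceed the
scores of every other pair by at least $2(1-t)\gamma-2tM\geq\gamma$. The margin
is therefore at least $t\eta/2$, which is of the required order $\gamma^2/M$.

\emph{Second case: $\Sigma<\theta n$.} The vectors $(g^R_{y_i}(x_i))_{i\in[n]}$
are covered by at most $2^{\theta n}$ balls of $\ell_1$-radius
$\theta\gamma n$. One of these balls, with center $v$, contains the vectors of
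at least $2^{n-1-\theta n}$ sets $R$ with $|R|\leq n/2$. For each such $R$, the
set
\[
E_R=\{i:|g^R_{y_i}(x_i)-v_i|>\gamma/2\}
\]
has at most $2\theta n$ elements. Define a partial class $\cH$ from $\G$ by
\[
(+)\quad\max_{l\neq y_i}g_l(x_i)<v_i-3\gamma/2,\qquad\qquad
(-)\quad g_{c_i}(x_i)\geq v_i-\gamma/2.
\]
The witness $g^R$ has sign $+$ on $R\setminus E_R$ and sign $-$ outside
$R\cup E_R$. So $w_\cH(R\setminus E_R)\geq2^{n/2-2\theta n}$. The map
$R\mapsto R\setminus E_R$ is at most $2^{nH(2\theta)}$-to-one. For $n\geq13$,
Lemma~\ref{lem:pajor} gives
\[
\log_2s(\cH)\geq n\big(\tfrac12-3\theta-H(2\theta)\big)-1\geq n/4.
\]
By \eqref{eq:count}, $\cH$ shatters a set $S$ with $|S|\geq n/25$.

For each nonempty $S_l=\{i\in S:c_i=l\}$ and each $A\subset S_l$, take a
function of $\G$ with sign $-$ on $A$ and sign $+$ on $S\setminus A$. Let
$f_{l,A}\in\G_0$ be its $l$-th component. Since $l$ is not one of the $y_i$,
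\[
f_{l,A}(x_i)\geq v_i-\gamma/2\ \ (i\in A),\qquad
f_{l,A}(x_i)<v_i-3\gamma/2\ \ (i\in S\setminus A).
\]
Reserve two categories for each nonempty $S_l$. Given subsets $A_l\subset S_l$,
give them the scores $f_{l,A_l}$ and $f_{l,S_l\setminus A_l}$. Give the
unreserved categories any of the scores $f_{l,\emptyset}$. This realizes all
$2^{|S|}$ labelings with margin greater than $\gamma/2$.
\end{proof}

\end{document}
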